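\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the number of corners of the inner frequency response set of a stable polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The frequency response of a real stable polynomial of degree $n$
encloses a convex region around the origin. This region is described
by a linear matrix inequality of size $n$, and it is bounded by
finitely many arcs of the response. We show that the number of these
arcs admits no bound linear in $n$. For every large $n$ we construct
a real stable polynomial of degree $n$ whose region has at least
$(\frac14-o(1))\,n\log_2 n$ corners.
\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1em]
Stable polynomial, frequency response, convexity,
linear matrix inequality, rational plane curve.
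\end{center}

\section{Introduction}

Call a nonconstant polynomial $p(s)$ stable when each of its roots
has negative real part. Its frequency response is the plane curve
$p(j{\mathbb R})$, where $j^2=-1$, and an arc is the part of this
curve traced over an interval of frequencies. When $p$ is stable, the
origin lies in one of the connected components of the complement of
the curve. The closure $\mathcal P$ of this component is the inner
frequency response set.

Hamann and Barmish \cite{hamann} proved that $\mathcal P$ is convex.
For real stable $p$ of degree $n$, Henrion \cite{henrion} refined
this by representing $\mathcal P$ with a linear matrix inequality
(LMI) of size $n$, built from B\'ezoutians. It is noted in
\cite{henrion} that finitely many arcs make up the boundary of
$\mathcal P$, and one may hope to improve this to a bound linear in
$n$. Indeed, the polynomial has only $n+1$ coefficients, its
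frequency response makes only $n/2$ turns around the origin, and a
diagonal LMI of size $n$ describes a polygon with at most $n$ sides.

Consecutive arcs of the boundary meet at self-intersections of the
curve. The total number of self-intersections of a polynomial curve
can be quadratic in the degree, see \cite{quine,kk} for sharp counts
for images of the unit circle. These counts do not tell how many lie
on the boundary of a single region. Quadratically many segments can
occur on the boundary of the convex hull of a nonsingular hyperbolic
curve \cite{arroyo}, but such curves depend on quadratically many
parameters. The closest superlinear phenomenon with linearly many
parameters is due to Wiernik and Sharir \cite{ws}: the lower envelope
of $m$ segments can have on the order of $m\alpha(m)$ pieces, where
$\alpha$ is the inverse Ackermann function. For $m$ algebraic arcs of
any fixed degree the number of pieces is $o(m\log m)$, see \cite{sa}.
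We know of no earlier superlinear bound for the frequency response.

This note shows that the boundary of $\mathcal P$ can require
\[
\tfrac14\, n\log_2 n-O(n\log\log n)
\]
arcs, separated by as many corners. We attach a stable polynomial of
degree about $2t$ to each vertex of the $N$-dimensional cube, with
$t$ much larger than $N$, so that each edge of the cube produces
$t-1$ corners. We then merge these polynomials and their conjugates
into a single one. The count by edges is borrowed from the classical
use of projected cubes in the unit distance problem, see e.g.
\cite{abs}. The merging step places the polynomials in separate
frequency bands, a device also used in recent hardness proofs for
static output feedback \cite{lofberg,liu}. The main new point is to
make all the crossings appear together on the boundary of
$\mathcal P$.

\section{Algebraic description of the corners}

Polynomials may have complex coefficients unless they are said to be
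real. We write $q^*$ for the polynomial obtained by conjugating the
coefficients of $q$, and we call a root stable if its real part is
negative. We first recall how $\mathcal P$ is described by root
locations, with a short proof of the convexity result of
\cite{hamann}.

\begin{lemma}\label{region}
If $p$ is stable, then $\mathcal P$ is the closure of the open convex
set
\[
{\mathcal S}=\{c\in{\mathbb C} \: :\: p-c \mbox{ is stable}\}.
\]
\end{lemma}

{\bf Proof:} The number of stable roots of $p-c$ is locally constant
for $c$ outside the closed set $p(j{\mathbb R})$. Hence $\mathcal S$
is a union of components of the complement of this set, and it
contains $0$. If $c\in\mathcal S$ and $\lambda_1,\ldots,\lambda_n$
are the roots of $p-c$, then for all real $\omega$
\[
\mathrm{Re}\left(p'(j\omega)\,\overline{(p(j\omega)-c)}\right)
=|p(j\omega)-c|^2\sum_{i=1}^n\mathrm{Re}\,\frac{1}{j\omega-\lambda_i}>0.
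\]
The left-hand side is a real affine function of $c$. A segment with
endpoints in $\mathcal S$ therefore avoids $p(j{\mathbb R})$, so it
lies in $\mathcal S$. Thus $\mathcal S$ is convex and consists of one
component.~$\Box$

\medskip

It is convenient to define corners for a finite list of nonconstant
polynomials $q_1,\ldots,q_m$. We say that $c\in\mathbb C$ is a
\emph{corner} of the list if:
\begin{itemize}
\item all the roots of $q_1-c,\ldots,q_m-c$, counted with
multiplicity, are stable except for exactly two;
\item these two are imaginary, say a root $j\omega$ of $q_i-c$ and a
root $j\tilde\omega$ of $q_l-c$;
\item the numbers $q_i'(j\omega)$ and $q_l'(j\tilde\omega)$ are
linearly independent over $\mathbb R$.
\end{itemize}
The case $i=l$ is allowed, and the last condition forces both roots
to be simple. For a list consisting of one polynomial, the name is
justified by the next result.

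\begin{lemma}\label{arcs}
At a corner of a stable polynomial $p$, the boundary of $\mathcal P$
consists locally of two smooth arcs meeting transversally. If $p$ has
$K$ corners, then this boundary is not a union of fewer than $K$ arcs
of the frequency response.
\end{lemma}

{\bf Proof:} Let $c_0$ be a corner, with imaginary roots $j\omega_1$
and $j\omega_2$. For $c$ near $c_0$ they extend to holomorphic roots
$\lambda_1(c),\lambda_2(c)$ of $p-c$, and the other roots stay
stable. The derivatives $\lambda_i'(c_0)=1/p'(j\omega_i)$ have a
nonreal ratio, so $(\mathrm{Re}\,\lambda_1,\mathrm{Re}\,\lambda_2)$
is a system of real coordinates near $c_0$. In these coordinates
$\mathcal S$ is the open negative quadrant and the frequency response
is the union of the two axes. This proves the first claim.

As $\omega$ passes through $\omega_i$, the point $p(j\omega)$ moves
along one axis with nonzero speed. On one side of $\omega_i$ it lies
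outside $\mathcal P$. On the other side it lies on the boundary of
$\mathcal P$, and it is attained at no other frequency. So if the
boundary is the image of finitely many intervals, then $\omega_i$ is
an endpoint of one of them. The $K$ corners give $2K$ distinct
endpoints, hence at least $K$ intervals.~$\Box$

\medskip

Let $K(n)$ be the largest number of corners of a real stable
polynomial of degree $n$. Corners are singular points of an
irreducible plane curve of degree at most $n$, so the genus formula
gives $K(n)\leq(n-1)(n-2)/2$.

\section{Merging several frequency responses}

A list of stable polynomials which is closed under conjugation can be
replaced with one real polynomial, of nearly the same total degree,
without losing corners.

\begin{lemma}\label{merge}
Let $q_1,\ldots,q_m$ be monic stable polynomials of degree $d$, a
multiple of $4$. Suppose that the list
$q_1,\ldots,q_m,q_1^*,\ldots,q_m^*$ has at least $K$ corners. Then
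$K(n)\geq K$ for every $n>2m(d+2)$.
\end{lemma}

{\bf Proof:} Let $r=n-2md$, so that $r>4m$. Put $q_{-i}=q_i^*$ and
$I=\{\pm1,\ldots,\pm m\}$. The frequencies $\Omega_i=\tan(2\pi i/r)$,
$i\in I$, are distinct, and the numbers
\[
A_i=(1+j\Omega_i)^r\prod_{l\in I,\ l\neq i}(j\Omega_i-j\Omega_l)^d
\]
are real and positive, with $A_{-i}=A_i$. Let $\rho_i=A_i^{-1/d}$.
For $\eta>0$ define
\[
H_i(s,\eta)=(\eta\rho_i)^d\,
q_i\!\left(\frac{s-j\Omega_i}{\eta\rho_i}\right),
\qquad
p_\eta(s)=\eta^{-d}(1+s)^r\prod_{i\in I}H_i(s,\eta).
\]
The polynomial $p_\eta$ is stable of degree $n$. It is real because
conjugation exchanges $H_i$ and $H_{-i}$.

Each $H_i$ is a polynomial in $(s,\eta)$, with
$H_i(s,0)=(s-j\Omega_i)^d$. Substituting $s=j\Omega_i+\eta\rho_i z$,
we see that
\[
Q_i(z,\eta):=p_\eta(j\Omega_i+\eta\rho_i z)
=q_i(z)\,\rho_i^d(1+s)^r\prod_{l\neq i}H_l(s,\eta)
\]
is a polynomial in $(z,\eta)$, with $Q_i(z,0)=q_i(z)$.

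Let $c$ be a corner of the list, with imaginary roots $j\omega$ of
$q_i-c$ and $j\tilde\omega$ of $q_l-c$. Consider the equation
\[
Q_i(jx,\eta)=Q_l(jy,\eta)
\]
in the real unknowns $x,y$. It holds at
$(x,y,\eta)=(\omega,\tilde\omega,0)$, where its Jacobian has the
independent columns $jq_i'(j\omega)$ and $-jq_l'(j\tilde\omega)$. By
the implicit function theorem it has a solution $(x(\eta),y(\eta))$
tending to $(\omega,\tilde\omega)$ as $\eta\to0$. The common value
$c(\eta)$ of the two sides tends to $c$.

We now locate all the roots of $p_\eta-c(\eta)$. The monic polynomial
$\eta^d(p_\eta-c(\eta))$ tends to
$(1+s)^r\prod_{k\in I}(s-j\Omega_k)^d$, so $r$ roots tend to $-1$.
For each $k\in I$, Rouch\'e's theorem gives $d$ roots $z$ of
$Q_k(z,\eta)-c(\eta)$ tending to the roots of $q_k-c$. Each gives a
root $j\Omega_k+\eta\rho_k z$ of $p_\eta-c(\eta)$, whose real part
has the sign of $\mathrm{Re}\,z$. For small $\eta$ these groups are
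disjoint, and they account for all $r+2md=n$ roots.

Hence $n-2$ roots are stable, and the other two are
$j(\Omega_i+\eta\rho_i x(\eta))$ and $j(\Omega_l+\eta\rho_l y(\eta))$.
The values of $p_\eta'$ at these two roots, multiplied by the
positive numbers $\eta\rho_i$ and $\eta\rho_l$, tend to
$q_i'(j\omega)$ and $q_l'(j\tilde\omega)$. So $c(\eta)$ is a corner
of $p_\eta$ for small $\eta$. One value of $\eta$ serves for $K$
corners of the list and keeps them distinct.~$\Box$

\section{Stable polynomials with many corners}

Throughout this section we fix integers
\begin{equation}\label{integers}
t\geq N\geq2,\qquad d\geq 2t+N,\qquad d \mbox{ a multiple of } 4.
\end{equation}
We also fix frequencies $0<\omega_1<\cdots<\omega_N<\tan(\pi/d)$ and
write $s_k=j\omega_k$. Our list will consist of small perturbations
of the following polynomial and of its conjugate.

\begin{lemma}\label{base}
For small $\gamma>0$, the polynomial $q(s)=(1+s)^d-j\gamma$ is
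stable, and for every $k$:
\begin{enumerate}
\item[(a)] $s_k$ is a simple root of $q-q(s_k)$, and the other $d-1$
roots are stable;
\item[(b)] $q^*-q(s_k)$ is stable.
\end{enumerate}
\end{lemma}

{\bf Proof:} Stability of $q$ follows by continuity. Write
$1+s_k=e^{j\phi}/\cos\phi$ with $0<\phi<\pi/d$. The roots of
$q-q(s_k)$ are
\[
-1+e^{j(\phi+2\pi l/d)}/\cos\phi,\qquad l=0,\ldots,d-1.
\]
For $l\neq0$ the angle lies strictly between $\phi$ and $2\pi-\phi$,
which gives (a).

Next, $q^*-q(s_k)=(1+s)^d-(1+s_k)^d+2j\gamma$. At $\gamma=0$ its
roots are those just listed. As $\gamma$ increases, the root $s_k$
moves with initial velocity $-2j/(d(1+s_k)^{d-1})$. The real part of
this velocity is a positive multiple of $-\sin((d-1)\phi)<0$, which
gives (b).~$\Box$

\medskip

Fix such a polynomial $q$. By Lagrange and Hermite interpolation
there are polynomials $b$ and $a$, with $\deg b\leq N-1$ and
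$\deg a\leq 2N-1$, such that for every $k$
\begin{equation}\label{interp}
b(s_k)=-q'(s_k)-\tfrac12q''(s_k),\quad
a(s_k)=jq'(s_k),\quad
a'(s_k)=-2jb(s_k).
\end{equation}
For a polynomial $g$ which is real on the imaginary axis, put
\[
q[g]=q+ag+bg^2.
\]
If $\deg g\leq t$, then $q[g]$ is monic of degree $d$ by
(\ref{integers}).

The point $q[g](s_k)$ depends only on the real number $g(s_k)$. The
next lemma shows that when two small perturbations differ at $s_k$,
each of the two points lies strictly on the stable side of the other
curve. This is what prevents the curves from hiding one another.

\begin{lemma}\label{slide}
Let $g$ and $\tilde g$ be polynomials which are real on the imaginary
axis. For small real $\varepsilon$, let $\lambda(\varepsilon)$ be the
root near $s_k$ of the equation
\[
q[\varepsilon g](s)=q[\varepsilon\tilde g](s_k).
\]
Then
\[
\mathrm{Re}\,\lambda(\varepsilon)
=-\left(\tilde g(s_k)-g(s_k)\right)^2\varepsilon^2+O(\varepsilon^3).
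\]
Moreover, $(a/q')'(s_k)=2j$.
\end{lemma}

{\bf Proof:} The root is simple at $\varepsilon=0$, so it is analytic
in $\varepsilon$. Write
$z=\lambda(\varepsilon)-s_k=z_1\varepsilon+z_2\varepsilon^2+\cdots$
and put
\[
u=g(s_k),\quad v=\tilde g(s_k),\quad g_1=g'(s_k),\quad
\kappa=\frac{q''(s_k)}{2q'(s_k)},\quad \beta=-1-\kappa.
\]
Here $u$ and $v$ are real and $g_1$ is purely imaginary. Subtract
$q(s_k)$ from the equation and divide by $q'(s_k)$. By (\ref{interp})
this gives
\[
z+\kappa z^2+\varepsilon(j-2j\beta z)(u+g_1z)+\varepsilon^2\beta u^2
=j\varepsilon v+\varepsilon^2\beta v^2+O(\varepsilon^3).
\]
With $w=v-u$, the terms of first order give $z_1=jw$. Those of second
order give
\[
z_2=\kappa w^2+g_1w-2\beta uw+\beta(v^2-u^2)
=(\kappa+\beta)w^2+g_1w=-w^2+g_1w.
\]
Thus $\mathrm{Re}\,z_1=0$ and $\mathrm{Re}\,z_2=-w^2$. Finally,
$(a/q')'(s_k)=-2j\beta-2j\kappa=2j$.~$\Box$

\begin{lemma}\label{cube}
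There are $2^N$ monic stable polynomials of degree $d$ which,
together with their conjugates, form a list with at least
$2^NN(t-1)$ corners.
\end{lemma}

{\bf Proof:} For $\delta\geq0$ and $k=1,\ldots,N$ let
\[
h_k(s)=\prod_{l=1}^t(-js-\omega_k-l\delta).
\]
This polynomial is real on the imaginary axis. For each vertex
$\sigma\in\{0,1\}^N$ of the cube put
\[
g_\sigma=\sum_{k=1}^N\sigma_k\mu_kh_k,\qquad
q_\sigma=q[\varepsilon g_\sigma].
\]
We choose first the real weights $\mu_k$, then $\varepsilon>0$, and
then $\delta>0$. An edge of direction $k$ is a pair of vertices which
differ exactly in coordinate $k$.

\medskip

\emph{Choice of the weights.} Let $\delta=0$. Then
\[
g_\sigma(s_k)=\sum_{i\neq k}\sigma_i\mu_i(\omega_k-\omega_i)^t.
\]
If $\sigma$ and $\nu$ differ in a coordinate other than $k$, then
$g_\sigma(s_k)-g_\nu(s_k)$ is a nonzero linear form in the weights.
Choose nonzero weights at which none of these finitely many forms
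vanishes. Two distinct vertices then give the same value at $s_k$ if
and only if they form an edge of direction $k$.

\medskip

\emph{Choice of $\varepsilon$.} Keep $\delta=0$. For an edge
$e=\{\sigma,\tau\}$ of direction $k$, let
$c_e=q_\sigma(s_k)=q_\tau(s_k)$. As $\varepsilon\to0$, every $q_\nu$
tends to $q$, and $c_e$ tends to $q(s_k)$. For small $\varepsilon>0$
the following therefore hold for every edge $e$:
\begin{enumerate}
\item[(i)] $q_\nu$ and $q_\nu^*-c_e$ are stable for all $\nu$;
\item[(ii)] $q_\nu-c_e$ has at least $d-1$ stable roots for all $\nu$;
\item[(iii)] $q_\nu-c_e$ is stable for all $\nu\notin e$.
\end{enumerate}
Properties (i) and (ii) follow from Lemma \ref{base}. For (iii),
Lemma \ref{slide} shows that the root near $s_k$ is also stable,
since $g_\nu(s_k)\neq g_\sigma(s_k)$.

We impose one more condition on $\varepsilon$. For $\omega$ near
$\omega_k$, consider
\[
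J_\sigma(\omega)=\mathrm{Re}\,
\frac{a(j\omega)+2\varepsilon b(j\omega)g_\sigma(j\omega)}
{q_\sigma'(j\omega)}.
\]
At $\varepsilon=0$, Lemma \ref{slide} gives
$J_\sigma'(\omega_k)=\mathrm{Re}(j\cdot2j)=-2$. So we can fix
$\varepsilon>0$ for which (i)--(iii) hold and also
\begin{enumerate}
\item[(iv)] $q_\sigma'(s_k)\neq0$ and $J_\sigma'(\omega_k)<0$ for all
$\sigma$ and $k$.
\end{enumerate}

\emph{Choice of $\delta$.} Now let $\delta>0$. For an edge
$e=\{\sigma,\tau\}$ of direction $k$ we have
$g_\tau-g_\sigma=\pm\mu_kh_k$. Hence $q_\sigma$ and $q_\tau$ agree at
the $t$ distinct points
\[
s_{k,l}=j(\omega_k+l\delta),\qquad l=1,\ldots,t.
\]
Their common value $c_{e,l}$ at $s_{k,l}$ tends to $c_e$ as
$\delta\to0$. Conditions (i)--(iv) are open. So for small $\delta$,
properties (i)--(iii) hold with each $c_{e,l}$ in place of $c_e$.
Also $q_\sigma'(j\omega)\neq0$ and $J_\sigma'(\omega)<0$ throughout
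$[\omega_k,\omega_k+t\delta]$. Fix such a $\delta$.

Among all the roots of all the polynomials $q_\nu-c_{e,l}$ and
$q_\nu^*-c_{e,l}$, exactly two are now not stable. They are the root
$s_{k,l}$ of $q_\sigma-c_{e,l}$ and the root $s_{k,l}$ of
$q_\tau-c_{e,l}$.

\medskip

\emph{Transversality.} At $s_{k,l}$ we have $g_\sigma=g_\tau$, and
therefore
\[
q_\tau'-q_\sigma'
=\varepsilon\,(a+2\varepsilon bg_\sigma)\,(g_\tau'-g_\sigma').
\]
Since $s_{k,l}$ is a simple root of $h_k$, and $h_k$ is real on the
imaginary axis, the last factor equals $j\theta$ for some real
$\theta\neq0$. Consequently
\[
\mathrm{Im}\,\frac{q_\tau'(s_{k,l})}{q_\sigma'(s_{k,l})}
=\varepsilon\theta\,J_\sigma(\omega_k+l\delta).
\]
As $J_\sigma$ is strictly decreasing, this vanishes for at most one
$l$. So $c_{e,l}$ is a corner of the list for at least $t-1$ values
of $l$.

\medskip

\emph{Counting.} The list is closed under conjugation, so the
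conjugate of a corner is a corner. A corner determines the two
members of the list which have an imaginary root there, and it
determines these roots. Hence the corners $c_{e,l}$ and
$\overline{c_{e,l}}$ are all distinct. The cube has $2^{N-1}N$ edges,
which gives at least $2^NN(t-1)$ corners.~$\Box$

\medskip

Combining the two constructions yields our main result.

\begin{theorem}\label{main}
If $N,t,d$ satisfy (\ref{integers}) and $n>2^{N+1}(d+2)$, then
\begin{equation}\label{finite}
K(n)\geq 2^NN(t-1).
\end{equation}
In particular, as $n\to\infty$,
\begin{equation}\label{asymptotic}
K(n)\geq\tfrac14\,n\log_2n-O(n\log\log n).
\end{equation}
The same lower bounds hold for the number of arcs needed, in the
worst case, to form the boundary of the inner frequency response set
of a real stable polynomial of degree $n$.
\end{theorem}

{\bf Proof:} Inequality (\ref{finite}) follows from Lemma \ref{cube}
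and from Lemma \ref{merge} with $m=2^N$. For (\ref{asymptotic}), let
$n$ be large and put
\[
L=\log_2n,\quad N=\lfloor L-2\log_2L\rfloor,\quad
M=\frac{n}{2^{N+1}},\quad
t=\left\lfloor\frac{M-N-6}{2}\right\rfloor.
\]
Then $M\geq L^2/2$, so $t\geq N\geq2$. Let $d$ be the least multiple
of $4$ with $d\geq2t+N$. We have $d+2\leq2t+N+5<M$, so (\ref{finite})
applies and gives
\[
K(n)\geq2^{N-1}N(M-N-10)
=\frac{nN}{4}-\frac{nN(N+10)}{4M}
=\frac{nN}{4}-O(n).
\]
This proves (\ref{asymptotic}). The statement on arcs follows from
Lemma \ref{arcs}.~$\Box$

\medskip

By the implicit function theorem, corners persist under small changes
of the coefficients. The bounds are therefore met on a nonempty open
set of real polynomials of degree $n$. After scaling, they are met by
polynomials with integer coefficients.

\section{Examples}

\subsection{A polynomial with one corner}

Let $p(s)=(1+s)^n$ with $n\geq3$. For $c\neq0$ the roots of $p-c$ are
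the vertices of a regular polygon centered at $-1$. At a corner, one
side of this polygon must lie on the imaginary axis. Its endpoints
are then $\pm j\tan(\pi/n)$, and the values of $p'$ there have the
nonreal ratio $e^{-2\pi j/n}$. So the only corner is
$c=-1/\cos^n(\pi/n)$. All the polynomials of Lemma \ref{cube} are
small perturbations of one of this form.

\subsection{More corners than coefficients}

Take $N=t=8$ and $d=24$ in Theorem \ref{main}. We obtain a real
stable polynomial of degree $13313$ with at least $14336$ corners.
With $N=12$, $t=24$ and $d=60$, we obtain degree $507905$ and at
least $1130496$ corners, more than twice the size of the LMI of
\cite{henrion}. We do not claim that these degrees are the smallest
possible.

\subsection{Discrete-time polynomials}

Define stability and corners with the open unit disk and the unit
circle in place of the left half-plane and the imaginary axis, the
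two branches of the response at a corner being again transversal.
The bounds (\ref{finite}) and (\ref{asymptotic}) remain valid.

To see this, repeat the proof of Lemma \ref{merge} with
$\Omega_i=\tan(2\pi i/(r+n))$ and with $A_i$ divided by
$(1-j\Omega_i)^n$. The numbers $A_i$ are still positive. Define $Q_i$
from $p_\eta(s)/(1-s)^n$ instead of $p_\eta(s)$. It is analytic for
bounded $z$ and small $\eta$, and it equals $q_i(z)$ at $\eta=0$. The
root count then applies unchanged to $p_\eta(s)-c(\eta)(1-s)^n$. In
the variable $\zeta=(1+s)/(1-s)$, which maps the left half-plane
conformally onto the disk, $p_\eta(s)/(1-s)^n$ is a real polynomial
of degree $n$. Its roots lie in the open disk, and it has the
required corners.

\section{Conclusion}

The inner frequency response set of a real stable polynomial of
degree $n$ is convex \cite{hamann} and has an LMI description of size
$n$ \cite{henrion}. We have shown that these properties cannot be
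supplemented with a description of the boundary by $O(n)$ arcs. The
largest number of corners satisfies
\[
(\tfrac14-o(1))\,n\log_2n\leq K(n)\leq\tfrac12(n-1)(n-2).
\]
We have not determined the order of growth of $K(n)$, and in
particular we do not know whether $K(n)=o(n^2)$. The construction is
perturbative, and it gives no useful lower bound on the lengths of
the arcs or on the angles at which they cross.

\end{document}
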